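# A Sharp Trade-off between Exploration Policies and Exploration Time in Multi-Player Climb Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative learners often settle on a safe equilibrium because uncoordinated exploration makes the optimal action look bad. For the two-player climb game with $U$ actions and reward gap $\delta$, Zhang, Liang, Wu and Fang showed that a regularized joint $Q$ function needs $\Omega(U^2/\delta)$ steps of uniform exploration to identify the optimum. This paper replaces that bound on one strategy by an asymptotically exact bound on the best strategy, for any number $n$ of players. Suppose the team explores with $E$ arbitrary decentralized policies and must succeed on $k$ tasks. As $k/E\to\infty$, the optimal number of steps is $(1+o(1))\,n\rho(1-\delta)k^n/(\delta E^{n-1})$, where $\rho$ is the regularization strength. We also obtain a sharp threshold for $\epsilon$-greedy exploration under every schedule, a two-player lower bound for sampled data, and the minimax failure probability of meta-exploration in climb games.

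## 1 Introduction

In cooperative reinforcement learning, trying the optimal joint action does not ensure learning it. A value function that generalizes across joint actions can attribute the penalty for miscoordination to the individual actions that make up the optimum. Correcting this error may take many coordinated visits.

Zhang et al. [9] quantify this effect to motivate MESA, a method that learns a library of $E$ exploration policies from training tasks. They analyze three strategies in the two-player climb game. Uniform exploration needs $\Omega(U^2/\delta)$ steps, $\epsilon$-greedy exploration needs more, and a fully correlated strategy needs $O(1)$ [9, Theorems 4.2–4.4]. These results leave open whether a better independent strategy exists, what a library of intermediate size can achieve, and what happens with more players.

How fast can a team learn with the best library of a given size? Let $T^*(k,E)$ be the least exploration time with which $E$ decentralized policies solve $k$ of the $U$ climb games. We prove that, for fixed $n$ and $\delta$,

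$$
T^*(k,E)=(1+o(1))\,\frac{n\rho(1-\delta)}{\delta}\cdot\frac{k^n}{E^{n-1}}\qquad\text{as }k/E\to\infty. \tag{1}
$$

The lower bound assumes no symmetry, coverage or balance of the policies. It shows that uniform exploration is asymptotically the best single decentralized policy for solving all tasks. It also shows that doubling the library saves a factor $2^{n-1}$ and no more. The upper bound comes from dividing the tasks into equal blocks and giving each block its own policy.

## 2 Related Work

Climbing games go back to Claus and Boutilier [2]. The closest work is [9], from which we take the game, the learning objective and the success criterion. Mahajan et al. [6] prove that QMIX can remain suboptimal under uniform and $\epsilon$-greedy exploration, and Wan et al. [7] describe the stable points of linear and monotonic value decompositions. Those failures come from limited expressiveness, whereas our learner can represent every reward. Liu et al. [5] compare the times needed to visit all joint actions with and without shared goals.

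Wang et al. [8] solve the additive least-squares problem for data from one product policy, and argue that a closed form is unlikely for general data. Our lower bound works without a closed form. It uses leverage scores [4] and a comparison of weights in the spirit of Rayleigh monotonicity [3].

For meta-testing, [9, Theorem 5.1] estimates the probability that a test goal is unexplored. This is a missing-mass problem, for which Berend, Kontorovich and Zagdanski [1] obtained tight bounds under an entropy constraint. In Section 5, the harmonic-sum estimate and the shape of the hard distribution follow their work. The new part is the dependence on library size and test-time budget when the optimum must be learned.

## 3 Preliminaries

**Climb game.** Let $n,U\ge2$, $0<\delta<1$ and $r=1-\delta$. Write $[U]=\{0,\dots,U-1\}$, $\mathcal A=[U]^n$ and $\mathbf u=(u,\dots,u)$. Let $\#_u(a)$ count the coordinates of $a$ equal to $u$. Task $u\in[U]$ has reward

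$$
R_u(a)=\begin{cases}1,&\#_u(a)=n,\\ r,&\#_u(a)=0,\\ 0,&\text{otherwise.}\end{cases}
$$

**Joint $Q$ function.** A function is *additive* if it has the form $g(a)=d+\sum_i b_i(a_i)$. The learner fits $q(a)=W_a+g(a)$ with $g$ additive, a prior $\mathcal N(0,\sigma_w^2I)$ on $W$, and Gaussian errors of variance $\sigma^2$. Put $\rho=\sigma^2/\sigma_w^2$. Given visit counts $X:\mathcal A\to[0,\infty)$, the learner minimizes

$$
\sum_a X(a)\big(q(a)-R_u(a)\big)^2+\rho\sum_a W_a^2. \tag{2}
$$

Except in Theorem 4.5, $X$ consists of expected counts. For $n=2$ this is exactly the model of [9]. For larger $n$, we have replaced its matrix $W$ by a tensor. Throughout, logarithms are natural and

$$L=n\rho r/\delta.$$

**Exploration plans.** A *library* consists of $E$ product distributions $\pi_e=\pi_{e,1}\otimes\dots\otimes\pi_{e,n}$ on $\mathcal A$. A *plan* of size $E$ and length $T$ also specifies the expected number $T_e\ge0$ of uses of each policy, with $\sum_eT_e=T$. Its counts are $X=\sum_eX_e$, where $X_e=T_e\pi_e$. The same plan is used on every task.

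Every distribution on $\mathcal A$ is a mixture of products, so $E$ measures the available correlation. The uniform and structured strategies of [9] have $E=1$ and $E=U$, respectively.

**$\epsilon$-greedy runs.** At step $t$, with probability $\epsilon_t$, a policy is drawn from a library. The schedule and drawing rule may depend on $t$ but not on the task. Otherwise the team plays a maximizer of the current $q$, breaking ties arbitrarily. The resulting action distribution is added to $X$. We take $\epsilon_1=1$ and require the first step to have full support, so that $q$ is unique. Write $B_T=\sum_{t\le T}\epsilon_t$.

## 4 Exploration in the Climb Game

Section 4.1 gives lower bounds for arbitrary libraries. Section 4.2 constructs a library that attains the main bound.

### 4.1 Exploration Challenge

**Definition 4.1.** Following [9], $q$ is *equivalently optimal* for task $u$ if $q(\mathbf u)=\max_aq(a)$. Counts $X$ *solve* task $u$ if every minimizer of (2) is equivalently optimal. We write $T^*(k,E)$ for the infimum of the lengths of plans of size $E$ that solve at least $k$ tasks.

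**Theorem 4.2 (arbitrary exploration).** *Suppose a plan of size $E$ and length $T$ solves $k\ge1$ tasks. Put*

$$
s=\frac kE,\qquad \kappa=\min\Big\{\frac1{\delta s},\ \frac{U^{n-2}}{s^{n-1}}\Big\}.
$$

*Then*

$$
T\ \ge\ \Big(1-20n^2r^{-3/2}\kappa^{1/(n+3)}\Big)\,L\,\frac{k^n}{E^{n-1}}.
$$

To see where $L$ comes from, note that $R_u$ equals the additive function $r(1-\#_u)$ wherever at most one player chooses $u$. This function predicts $-(n-1)r$ at the optimum. Raising that prediction to $r$ against the prior takes exactly $L$ visits.

The difficulty is that an unbalanced plan might distort the additive fit and make the optimum look good without visiting it. We exclude this for almost every solved task by finding a one-player deviation that would then look better still. Appendix A.2 contains the proof.

For two players we obtain better error terms, and the bound allows greedy steps.

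**Theorem 4.3 (two-player $\epsilon$-greedy exploration).** *Let $n=2$. For an integer $m\ge2$, put*

$$
L_m=\rho\Big(\frac{(2-\delta)(m-1)}{\delta(m+1)}-1\Big).
$$

*Fix any library of size $E$ and any schedule. If each of $k$ tasks is solved at some step $t\le T$ of its own run, then*

$$
B_T\ge L_m\,\frac{(k-2mE)_+^2}{E}.
$$

*If the library is the uniform policy alone and $U\ge3$, solving any one task requires $B_T\ge L_{U-1}U^2$.*

We have $L_m\to L$ as $m\to\infty$, and $L_m\ge4\rho/(9\delta)$ when $\delta\le1/6$. The last statement therefore recovers the lower bounds of [9, Theorems 4.2 and 4.3], now for any schedule and tie-breaking rule. For $\epsilon_t\equiv1$, it agrees with the criterion in [9, Appendix A.2].

With the uniform library, we can locate the threshold for every $n$.

**Theorem 4.4 ($n$-player $\epsilon$-greedy exploration).** *Suppose $\zeta=(n^5/U)^{1/2}<r/2$ and the library is the uniform policy alone. If $B_T<(1-\zeta/r)LU^n$, no task is solved at any step $t\le T$. If $B_T\ge(1+\zeta/r)LU^n$, every task is solved at some step $t\le T$.*

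The two-player lower bound also holds when the learner sees actual samples.

**Theorem 4.5 (sampled data).** *Let $n=2$ and $0<\eta<r/2$. Execute a plan of size $E$ and length $T$, drawing the sequence of policies in advance. Let $X$ in (2) be the realized counts. The expected number of solved tasks is at most*

$$
\sqrt{\frac{ET}{(1-2\eta/r)L}}+\frac{2E(1+\log U)}{\eta^2}+1.
$$

For fixed $\delta$ and $k/(E\log U)\to\infty$, solving $k$ tasks in expectation thus requires $(1-o(1))Lk^2/E$ samples. Theorems 4.3–4.5 are proved in Appendices A.3–A.5.

### 4.2 Structured Exploration

Given a set $S$ of tasks, divide it into blocks. Under policy $e$, each player draws an action uniformly from block $e$, except with a small probability of drawing from all of $[U]$. This perturbation makes the fitted $q$ unique.

**Theorem 4.6 (block exploration).** *Let $s$ be a positive integer and let $S\subseteq[U]$ satisfy $1\le|S|\le Es$. For every $T\ge LEs^n$, some plan of size $E$ and length $T$ solves every task $u\in S$, with $\mathbf u$ the unique maximizer of $q$. If $s=1$, this holds for every $T>0$.*

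The proof is in Appendix A.6. The case $s=1$ extends the structured strategy of [9]. Since $\kappa\ge E/k$, Theorems 4.2 and 4.6 combine as follows.

**Corollary 4.7 (optimal trade-off).** *Fix $n$ and keep $\delta$ bounded away from $1$. For $k\le U$ and $\kappa\to0$,*

$$T^*(k,E)=(1+o(1))\,Lk^n/E^{n-1}.$$

This proves (1). The gap $\delta$ may also tend to zero arbitrarily fast, provided that either $n=2$ and $k/E\to\infty$, or $k=U$ and $E=o(U^{1/(n-1)})$.

## 5 Meta-Exploration

A *meta-learner* observes the targets of $N$ independent training tasks drawn from a distribution $\nu$. It outputs a plan of size $E$ and length $T>0$, possibly at random. Let $P_{\rm fail}$ be the probability that the plan does not solve an independent test task drawn from $p$.

### 5.1 Meta-Training

Put

$$
K=E\max\Big\{1,\Big\lfloor\big(T/(LE)\big)^{1/n}\Big\rfloor\Big\},\qquad J=\min\{N,K\}.
$$

The *block meta-learner* collects the first $J$ training targets and applies Theorem 4.6 to them.

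### 5.2 Meta-Testing

Let $\mathcal H$ denote Shannon entropy.

**Theorem 5.1 (learning during meta-testing).** *The block meta-learner satisfies*

$$
P_{\rm fail}\le\frac{KL(p\|\nu)+\mathcal H(p)}{\log(J+1)}.
$$

*Conversely, fix $n$, $\delta$ and $h>0$, and let $J\to\infty$ and $U/K\to\infty$. For every meta-learner there is a distribution $p=\nu$ with $\mathcal H(p)\le h$ and*

$$
P_{\rm fail}\ge(1-o(1))\,\frac{h}{\log J}.
$$

The estimate in [9, Theorem 5.1] covers general goal spaces and concerns reaching the goal. Theorem 5.1 covers climb games, concerns learning the optimum, and has the optimal leading constant. In particular, training tasks beyond the first $K$ do not improve the leading term of the worst-case failure probability. The proof is in Appendix A.7.

## 6 Conclusions

We have determined the optimal trade-off between library size and exploration time for the learner (2), including its leading constant, for every number of players. For $n\ge3$, three cases remain open: arbitrary libraries combined with greedy steps, sampled data, and parameter ranges in which $k/E\to\infty$ but $\kappa\not\to0$.

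## References

[1] D. Berend, A. Kontorovich and G. Zagdanski. The expected missing mass under an entropy constraint. *Entropy* 19(7):315, 2017.

[2] C. Claus and C. Boutilier. The dynamics of reinforcement learning in cooperative multiagent systems. *AAAI*, 1998.

[3] P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[4] D. C. Hoaglin and R. E. Welsch. The hat matrix in regression and ANOVA. *The American Statistician* 32(1), 1978.

[5] I.-J. Liu, U. Jain, R. A. Yeh and A. G. Schwing. Cooperative exploration for multi-agent deep reinforcement learning. *ICML*, 2021. arXiv:2107.11444.

[6] A. Mahajan, T. Rashid, M. Samvelyan and S. Whiteson. MAVEN: Multi-agent variational exploration. *NeurIPS*, 2019. arXiv:1910.07483.

[7] L. Wan, Z. Liu, X. Chen, X. Lan and N. Zheng. Greedy-based value representation for optimal coordination in multi-agent reinforcement learning. *ICML*, 2022. arXiv:2211.12075.

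[8] J. Wang, Z. Ren, B. Han, J. Ye and C. Zhang. Towards understanding cooperative multi-agent Q-learning with value factorization. *NeurIPS*, 2021. arXiv:2006.00587.

[9] Z. Zhang, Y. Liang, Y. Wu and F. Fang. MESA: Cooperative meta-exploration in multi-agent learning through exploiting state-action space structure. *AAMAS*, 2024. arXiv:2405.00902.

# Appendix

## A Proofs

### A.1 Lemmas on Equivalent Optimality

Let $\omega(x)=x/(x+\rho)$. This function is increasing and concave, with $\omega(0)=0$. Put $w(a)=\omega(X(a))$ and $\langle y,z\rangle_w=\sum_aw(a)y(a)z(a)$, with associated seminorm $\|\cdot\|_w$. Define

$$
D_u=\{a:\#_u(a)\ge2\},\qquad M_u=\sum_{a\in D_u}w(a),\qquad f_u=R_u-r(1-\#_u).
$$

The function $f_u$ vanishes outside $D_u$, takes values in $[0,n]$, and has $f_u(\mathbf u)=nr+\delta$. Also $|D_u|\le n^2U^{n-2}$.

**Lemma A.1.** *The minimizers of (2) are exactly the functions*

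$$
q=wR_u+(1-w)g=R_u+(1-w)(z-f_u),\qquad g=r(1-\#_u)+z, \tag{3}
$$

*where $z$ minimizes $\|z-f_u\|_w$ among additive functions. Every such $z$ satisfies*

$$
\|z\|_w^2=\langle z,f_u\rangle_w\le n^2M_u. \tag{4}
$$

*If task $u$ is solved, then $M_u>0$.*

*Proof.* For fixed $g$, the optimal choice is $W=w(R_u-g)$, and (2) becomes $\rho\|g-R_u\|_w^2$. Since $1-\#_u$ is additive, this gives (3). The residual $f_u-z$ is orthogonal to $z$, so $\|z\|_w^2=\langle z,f_u\rangle_w\le\|f_u\|_w^2\le n^2M_u$.

If $M_u=0$, then $z=0$ is a minimizer. It gives $q(\mathbf u)=-(n-1)r<r=q(\mathbf v)$ for $v\ne u$. ∎

**Lemma A.2.** *In (3), suppose $v\ne u$, $q(\mathbf u)\ge q(\mathbf v)$, $X(\mathbf v)\ge X(\mathbf u)$, and $|z(\mathbf u)|,|z(\mathbf v)|\le\zeta$. Then $X(\mathbf u)\ge(1-\zeta/r)L$.*

*Proof.* Since $1-w(\mathbf v)\le1-w(\mathbf u)$, equation (3) gives

$$
0\le q(\mathbf u)-q(\mathbf v)\le\delta-\frac{\rho}{X(\mathbf u)+\rho}(nr+\delta-2\zeta).
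$$

Hence $X(\mathbf u)\ge\rho(nr-2\zeta)/\delta\ge(1-\zeta/r)L$. ∎

For nonnegative weights $w$, the *leverage* $\ell_w(a)$ is the diagonal entry at $a$ of the orthogonal projection onto $\{\sqrt w\,z:z\text{ additive}\}$. Cauchy–Schwarz gives $w(a)z(a)^2\le\ell_w(a)\|z\|_w^2$ for additive $z$.

The leverages sum to the dimension of this space. If $w$ is supported on a box (a product set) with side sizes $m_1,\dots,m_n$, the dimension is at most $1+\sum_i(m_i-1)$. For the indicator of a box $B$ with all sides of size $m+1$, the leverages on $B$ are equal by symmetry. Thus

$$
z(a)^2\le\frac{nm+1}{(m+1)^n}\sum_{b\in B}z(b)^2\le\frac{n}{(m+1)^{n-1}}\sum_{b\in B}z(b)^2\qquad(a\in B). \tag{5}
$$

The next lemma transfers such inequalities to mixtures with no loss in $E$.

**Lemma A.3.** *Suppose $X\ge\sum_eX_e$ pointwise, with equality at $a$.*

*(i) Let $B_1,\dots,B_E\subseteq B\subseteq\mathcal A$, with $\pi_e(b)\ge\pi_e(a)$ for all $b\in B_e$. Then every function $z$ satisfies*

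$$
\sum_{b\in B}w(b)z(b)^2\ge w(a)\min_e\sum_{b\in B_e}z(b)^2.
$$

*(ii) Suppose that, for all $e$ and $i$, at least $m$ actions other than $a_i$ are at least as likely as $a_i$ under $\pi_{e,i}$. Then every additive $z$ satisfies*

$$
w(a)z(a)^2\le\frac{nm+1}{(m+1)^n}\|z\|_w^2.
$$

*Proof.* We may assume $X(a)>0$. Put $\theta_e=X_e(a)/X(a)$ and $\theta(b)=\sum_{e:\,b\in B_e}\theta_e\le1$. Then $X(b)\ge\theta(b)X(a)$, so concavity gives $w(b)\ge\theta(b)w(a)$. Consequently,

$$
\sum_{b\in B}w(b)z(b)^2\ge w(a)\sum_e\theta_e\sum_{b\in B_e}z(b)^2.
$$

Since $\sum_e\theta_e=1$, this proves (i). For (ii), let $B_e$ be the box whose $i$th side consists of $a_i$ and $m$ such actions. Apply (i) and (5). ∎

**Lemma A.4.** *Every plan of size $E$ and length $T$ satisfies $\sum_uX(\mathbf u)^{1/n}\le(E^{n-1}T)^{1/n}$.*

*Proof.* Use subadditivity of $x^{1/n}$, then Hölder's inequality, then concavity:

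$$
\sum_uX(\mathbf u)^{1/n}\le\sum_eT_e^{1/n}\sum_u\prod_i\pi_{e,i}(u)^{1/n}\le\sum_eT_e^{1/n}\le E^{1-1/n}T^{1/n}.\qquad∎
$$

### A.2 Proof for Theorem 4.2 (arbitrary exploration)

Put $\xi=(n^6\kappa)^{1/(n+3)}$. Since $n^6\le4^{n+3}$, it suffices to prove

$$T\ge(1-5n^2r^{-3/2}\xi)Lks^{n-1}.$$

We may assume $\xi<r^{3/2}/(5n^2)$ and $T\le Lks^{n-1}$. As $\kappa\ge1/s$, we have $\xi^3s\ge\xi^{n+3}s\ge n^6$. Therefore $m=\lceil\xi s\rceil$ satisfies

$$
1\le\xi s\le m\le2\xi s,\qquad n^4/m\le\xi^2. \tag{6}
$$

**Step 1: Remove a small set of tasks.** Break all ties arbitrarily. Let $H_{e,i}$ consist of the $m$ most likely actions under $\pi_{e,i}$, and let $H=\bigcup_{e,i}H_{e,i}$. Then $|H|\le nmE\le2n\xi k<U$.

Among actions outside $H$, let $v_{e,i}$ be a most likely action under $\pi_{e,i}$, and let $v^*$ maximize $X(\mathbf v)$. Call $u\notin H$ *heavy* if $n^3M_u>\xi^2m^{n-1}$.

We claim that at most $\xi k$ tasks are heavy. If $\kappa=U^{n-2}/s^{n-1}$, there are none, because

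$$
n^3M_u\le n^5U^{n-2}\le\xi^{n+3}s^{n-1}\le\xi^2m^{n-1}.
$$

Otherwise $\kappa=1/(\delta s)$. For $u\notin H$ we have $\pi_{e,j}(u)\le1/m$ for all $e,j$. Using $w\le X/\rho$, we obtain

$$
\sum_{u\notin H}M_u\le\frac1\rho\sum_eT_e\sum_{i<j}\sum_{u\notin H}\pi_{e,i}(u)\pi_{e,j}(u)\le\frac{n^2T}{\rho m}.
$$

The number of heavy tasks is therefore at most

$$
\frac{n^5T}{\rho\xi^2m^n}\le\frac{n^6k}{\delta s\,\xi^{n+2}}=\xi k.
$$

Remove $H$, all the $v_{e,i}$, the task $v^*$, and the heavy tasks. Since $1\le E\le\xi k$, this removes at most $(3n+2)\xi k\le4n\xi k$ tasks.

Fix a remaining solved task $u$, and take $q,g,z$ from Lemma A.1. Lemma A.3(ii) and (4) show that every $a$ with no coordinate in $H$ satisfies

$$
w(a)z(a)^2\le\frac{n^3M_u}{m^{n-1}}\le\xi^2,\qquad\text{and hence}\qquad w(a)|z(a)|\le\xi. \tag{7}
$$

**Step 2: Find a deviation with almost the same value of $z$.** Choose players $i\ne j$ such that $F=\{a:a_i=a_j=u\}$ has total weight at least $2M_u/n^2$. Such a pair exists because $D_u$ is the union of $\binom n2$ sets of this form. Let $\mathbf u^{(e)}$ be $\mathbf u$ with coordinate $i$ replaced by $v_{e,i}$, and put

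$$\Delta=\min_e|z(\mathbf u^{(e)})-z(\mathbf u)|.$$

For $a\in F$, let $B(a)$ be the set of joint actions that agree with $a$ outside coordinates $i,j$. These sets are pairwise disjoint. Define

$$
B_e(a)=\{b\in B(a):b_i\in\{u,v_{e,i}\},\ b_j\in H_{e,j}\}.
$$

Since $u\notin H$, we have $\pi_e(b)\ge\pi_e(a)$ on $B_e(a)$. This set consists of $m$ pairs, each differing only in coordinate $i$. By additivity, the two values of $z$ in each pair differ by at least $\Delta$. Hence $\sum_{b\in B_e(a)}z(b)^2\ge m\Delta^2/2$.

Apply Lemma A.3(i) and sum over $a\in F$:

$$
n^2M_u\ge\|z\|_w^2\ge\frac{2M_u}{n^2}\cdot\frac{m\Delta^2}{2}.
$$

Since $M_u>0$, (6) gives $\Delta\le\xi$.

**Step 3: The optimum has substantial weight.** Let $a=\mathbf u^{(e)}$ attain $\Delta$. Then $\#_u(a)=n-1$, so

$$
R_u(a)=0,\qquad g(a)\le z(a),\qquad g(a)\ge g(\mathbf u)+r-\xi.
$$

Neither $a$ nor $\mathbf u$ has a coordinate in $H$. Equations (3) and (7) give

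$$
q(a)=g(a)-w(a)g(a)\ge g(a)-w(a)z(a)\ge g(\mathbf u)+r-2\xi
$$

and

$$
q(\mathbf u)=g(\mathbf u)+w(\mathbf u)\big(f_u(\mathbf u)-z(\mathbf u)\big)\le g(\mathbf u)+nw(\mathbf u)+\xi.
$$

Because $q(\mathbf u)\ge q(a)$, it follows that $w(\mathbf u)\ge(r-3\xi)/n\ge r/(2n)$.

**Step 4: Count the visits.** By the choice of $v^*$, also $w(\mathbf v^*)\ge r/(2n)$. Now (7) yields

$$
|z(\mathbf u)|,\ |z(\mathbf v^*)|\le\xi\sqrt{2n/r}\le n\xi r^{-1/2}.
$$

Lemma A.2 gives $X(\mathbf u)\ge(1-n\xi r^{-3/2})L$. This holds for at least $(1-4n\xi)k$ tasks. By Lemma A.4,

$$
E^{n-1}T\ge(1-4n\xi)^n(1-n\xi r^{-3/2})Lk^n\ge(1-5n^2r^{-3/2}\xi)Lk^n.\qquad∎
$$

### A.3 Proof for Theorem 4.3 (two-player $\epsilon$-greedy exploration)

Call $u$ *dominated* if, for all $e,i$, at least $m$ other actions are at least as likely as $u$ under $\pi_{e,i}$. At most $2mE$ tasks are not dominated. For the uniform library and $m=U-1$, every task is dominated.

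Consider the first step at which a dominated task $u$ is solved. No greedy step has played $\mathbf u$. Thus $X\ge\sum_eX_e$, with equality at $\mathbf u$, where $X_e$ denotes the exploratory counts so far. Also $X(\mathbf u)>0$.

For two players, $f_u=(2-\delta)\mathbf 1_{\{\mathbf u\}}$. Hence (4) reads $\|z\|_w^2=(2-\delta)w(\mathbf u)z(\mathbf u)$. Lemma A.3(ii) then gives

$$0\le z(\mathbf u)\le(2-\delta)\frac{2m+1}{(m+1)^2}.$$

By (3), the residual $y=1-q(\mathbf u)$ satisfies

$$
y\ge\frac{\rho}{X(\mathbf u)+\rho}\cdot\frac{(2-\delta)m^2}{(m+1)^2}>0. \tag{8}
$$

Stationarity of (2) in the additive direction $1-\#_u$ gives

$$
\sum_{a:\,\#_u(a)=0}X(a)\big(r-q(a)\big)=X(\mathbf u)\,y.
$$

Each factor $r-q(a)$ is at least $y-\delta$, because $u$ is solved. The counts in the sum total at least $m^2X(\mathbf u)$, because $u$ is dominated. Thus $m^2(y-\delta)\le y$ if $y>\delta$, and the same inequality is immediate otherwise. Combining it with (8) gives $X(\mathbf u)\ge L_m$.

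Exploratory counts are nondecreasing in time and do not depend on the task. At step $T$ they form a plan of length $B_T$, with count at least $L_m$ at the optimum of every dominated task solved so far. If $L_m>0$, Lemma A.4 proves the first claim; otherwise that claim is trivial. For the uniform library, the count is $B_T/U^2$, which proves the second claim. ∎

### A.4 Proof for Theorem 4.4 ($n$-player $\epsilon$-greedy exploration)

Fix $u$. Suppose all greedy actions through step $t$ have $\#_u=0$, as holds for $t=1$. Put $x=B_t/U^n>0$. Then $X\ge x$ everywhere, with equality on $D_u$. Applying (5) to the box $\mathcal A$, followed by (4), gives

$$
z(a)^2\le\frac{n\|z\|_w^2}{U^{n-1}\omega(x)}\le\frac{n^3|D_u|}{U^{n-1}}\le\zeta^2\qquad\text{for all }a.
$$

By (3), actions with zero reward have $q\le\zeta$, while actions with $\#_u=0$ have $q\ge r-\zeta>\zeta$. Unless $u$ is solved, the next greedy action therefore also has $\#_u=0$. By induction, these estimates hold up to and including the first step at which $u$ is solved. At that step, Lemma A.2 with any $v\ne u$ gives $x\ge(1-\zeta/r)L$.

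Conversely, suppose $u$ is unsolved before step $T$ and $x=B_T/U^n\ge(1+\zeta/r)L$. For every $a$ with $\#_u(a)=0$, equation (3) gives

$$
q(\mathbf u)-q(a)\ge\delta-\frac{\rho}{x+\rho}(nr+\delta+2\zeta)\ge0.
$$

Actions with zero reward have still smaller values, so $u$ is solved at step $T$. ∎

### A.5 Proof for Theorem 4.5 (sampled data)

For each $e,i$, rank the actions by decreasing $\pi_{e,i}$, breaking ties once and for all. Let $m_{e,i}(u)$ be the rank of $u$.

Fix $u$ and $e$, and let $B$ be the box of joint actions whose coordinates rank no lower than $u$. Keep each sample from policy $e$ that lands at $b\in B$ independently with probability $\pi_e(\mathbf u)/\pi_e(b)$. Discard all other samples. If $\pi_e(\mathbf u)=0$, keep none. Let $w_{e,u}$ be $\omega$ applied to the retained counts.

The retained counts are identically distributed under permutations of the rows and columns of $B$. Their leverages sum to at most $m_{e,1}(u)+m_{e,2}(u)$, so

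$$
\mathbb E\,\ell_{w_{e,u}}(\mathbf u)\le\frac1{m_{e,1}(u)}+\frac1{m_{e,2}(u)}.
$$

Put $\Lambda_u=\sum_e\ell_{w_{e,u}}(\mathbf u)$. Then $\mathbb E\sum_u\Lambda_u\le2E(1+\log U)$. The expected number of tasks with $\Lambda_u>\eta^2$ is therefore at most $2E(1+\log U)/\eta^2$.

Every sample at $\mathbf u$ is retained for its own policy, $\omega$ is subadditive, and $w_{e,u}\le w$. Thus every additive $z$ satisfies

$$
w(\mathbf u)z(\mathbf u)^2\le\sum_ew_{e,u}(\mathbf u)z(\mathbf u)^2\le\Lambda_u\|z\|_w^2.
$$

Let $v^*$ maximize $X(\mathbf v)$. Suppose $u\ne v^*$ is solved and $\Lambda_u\le\eta^2$. Then $w(\mathbf u)=M_u>0$, and (4) gives

$$
\|z\|_w^2\le2w(\mathbf u)|z(\mathbf u)|\le2\eta\sqrt{w(\mathbf u)}\,\|z\|_w.
$$

So $\|z\|_w\le2\eta\sqrt{w(\mathbf u)}$, and hence $|z(\mathbf u)|,|z(\mathbf v^*)|\le2\eta$. Lemma A.2 yields $X(\mathbf u)\ge L'$, where $L'=(1-2\eta/r)L$. Finally, Markov's inequality and Lemma A.4 give

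$$
\sum_u\Pr\big(X(\mathbf u)\ge L'\big)\le\sum_u\min\Big\{1,\frac{\mathbb EX(\mathbf u)}{L'}\Big\}\le\sum_u\sqrt{\frac{\mathbb EX(\mathbf u)}{L'}}\le\sqrt{\frac{ET}{L'}}.
$$

Adding the excluded tasks proves the theorem. ∎

### A.6 Proof for Theorem 4.6 (block exploration)

Partition $S$ into at most $E$ nonempty blocks $S_e$ of size at most $s$. Set

$$
\lambda=\frac{T}{\sum_e|S_e|^n},\qquad T_e=\lambda|S_e|^n,\qquad \pi_{e,i}=(1-\eta)\,\mathrm{Unif}(S_e)+\eta\,\mathrm{Unif}([U]).
$$

Any remaining policies are unused. Either $\lambda\ge L$ or all blocks are singletons.

Fix $u\in S$. For $\eta>0$, the additive fit $g$ is unique and therefore invariant under permutations of the players. Thus $g(a)=\frac1n\sum_i\gamma(a_i)$, where $\gamma(v)=g(\mathbf v)$.

Under the distribution proportional to $w$, let $P(v,\cdot)$ be the law of $a_2$ given $a_1=v$, and let $h(v)=\mathbb E[R_u\mid a_1=v]$. The normal equations give

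$$
(I+(n-1)P)\gamma=nh.
$$

Let $\eta\to0$. For $v\in S_e$, the conditional law of $(a_2,\dots,a_n)$ tends to the uniform law on $S_e^{n-1}$. For $v\notin S$, the quantity $w(v,a_2,\dots,a_n)/\eta$ tends to $\lambda|S_e|/(\rho U)$ on $S_e^{n-1}$ and to zero outside these sets. In that case the conditional law tends to a mixture of the same uniform laws.

The limiting matrix therefore satisfies $P^2=P$. Hence $I+(n-1)P$ is invertible, and $\gamma$ converges to $nh-(n-1)Ph$. Within one block this is the formula of [8, Theorem 1]. From now on, all quantities denote their limits.

Let $1/x$ be the size of the block containing $u$. Put $\phi(y)=ny^{n-1}-(n-1)y^n$, which increases strictly from $0$ to $1$ on $[0,1]$. On this block,

$$
h(u)=x^{n-1},\qquad h(v)=r(1-x)^{n-1}\ \ (v\ne u),\qquad Ph=x^n+r(1-x)^n.
$$

On every other block, $h=Ph=r$. It follows that

$$
\gamma(u)=\phi(x)-(n-1)r(1-x)^n\in\big(-(n-1)r,\ 1\big].
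$$

For every $v\ne u$, including $v\notin S$, the value $\gamma(v)$ is a convex combination of $r$ and $r\phi(1-x)-(n-1)x^n$. Thus $\gamma(v)\le r$.

We have $q(\mathbf u)=1-\frac{\rho}{\lambda+\rho}(1-\gamma(u))\ge\gamma(u)$. If $\lambda\ge L$, then

$$
q(\mathbf u)>1-\frac{\rho}{L+\rho}(nr+\delta)=r.
$$

If $x=1$, then $q(\mathbf u)=1>r$ for every $\lambda>0$.

For $a\ne\mathbf u$, both $R_u(a)$ and $g(a)=\frac1n\sum_i\gamma(a_i)$ are consequently smaller than $q(\mathbf u)$. So is their convex combination $q(a)$. There are finitely many pairs $(u,a)$, so all these strict inequalities hold for sufficiently small $\eta>0$. ∎

### A.7 Proof for Theorem 5.1 (learning during meta-testing)

By Theorem 4.6, the block meta-learner solves each of the first $J$ training tasks. For $0<x\le1$,

$$
(1-x)^J\log(J+1)\le\sum_{j=1}^J\frac{(1-x)^j}{j}\le\log\frac1x.
$$

Therefore

$$
P_{\rm fail}\le\sum_up(u)(1-\nu(u))^J\le\frac{\sum_up(u)\log(1/\nu(u))}{\log(J+1)}.
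$$

The numerator is $KL(p\|\nu)+\mathcal H(p)$, which proves the upper bound.

For the lower bound, Theorem 4.2 provides $s_0=s_0(n,\delta)$ such that solving $k\ge s_0E$ tasks requires $T\ge\frac12Lk^n/E^{n-1}$. This inequality implies $k\le4K$. Thus every plan solves at most $CK$ tasks, where $C=\max\{s_0,4\}$.

Put $D=\lfloor J\min\{\log J,U/(2K)\}\rfloor$. Then $D\le U/2$, $D/J\to\infty$ and $\log D\sim\log J$. Choose a uniformly random $D$-element set $S\subseteq[U]\setminus\{0\}$. Let $p=\nu$ put mass $1-\beta$ on $0$ and mass $\beta/D$ on each element of $S$.

Choose $\beta$ so that $\mathcal H(p)=h$, which is possible for large $D$. This entropy is $\beta\log D$ plus the binary entropy of $\beta$. Hence $\beta\to0$ and $\beta=(1-o(1))h/\log J$.

It remains to show that the expected fraction of $S$ that is solved tends to zero.

- If $J=K$, this fraction is at most $CK/D=o(1)$.
- If $J=N\le K$, condition on the training sample and the output plan. The unseen members of $S$ form a uniform subset of the unseen nonzero actions, of which there are at least $U-1-N$. The expected fraction is therefore at most $N/D+CK/(U-1-N)=o(1)$.

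The failure probability averaged over $S$ is thus at least $(1-o(1))\beta$. Some choice of $S$ attains this bound. ∎
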